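# On the Accuracy Attainable in Synthesis and Refinement of One-Level Belief Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta and Loveland showed that it is NP-hard to make a one-level Dempster–Shafer tree reproduce a set of test cases, even from good expert estimates of its masses. We ask how closely the cases can be reproduced in polynomial time when an exact fit is known to exist. Assuming P ≠ NP, the threshold for the largest error in belief is a constant, approximately 0.1875. If an exact fit lies within *r* of the estimates, the threshold is an explicit function of *r*, determined here for every rational *r* > 0 and asymptotic to *r*/(2*e*) for small *r*. Without estimates, we also find the whole trade-off between overstating and understating belief, and the margin at which classification becomes tractable. One-level Bayesian trees behave differently. When the prior odds are given and cases may leave leaves unobserved, every fixed error bound below 1 is NP-hard to meet, for every fixed positive accuracy of the estimates.

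**KEYWORDS:** *knowledge base refinement, belief nets, Dempster–Shafer theory, noisy-OR, Bayesian networks, approximation algorithms, hardness of approximation*

## 1. INTRODUCTION

The builder of a belief network usually obtains its structure and rough parameter values from an expert, and then adjusts the values until the network agrees with test cases. Valtorta and Loveland [1] proved that this last step is NP-hard for the simplest Dempster–Shafer networks, in which *n* rules support a single conclusion. It is hard with no initial values (*synthesis*) and with very good ones (*refinement*). It is also hard to approximate the correct parameters.

The user of a network, however, sees only the beliefs it computes. Wrong parameters may be acceptable if they give nearly the right belief in every case. This suggests two questions that seem not to have been asked. How small an error in belief can an efficient algorithm guarantee? And by how much do the expert's estimates reduce that error?

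We answer both exactly, for the trees of [1] and for cases that admit an exact fit. Suppose that such a fit has every mass within *r* of its estimate. There is then a threshold, independent of the size of the tree, such that every larger error can be achieved in polynomial time and every smaller error is NP-hard to achieve. Some values follow.

| Accuracy *r* of the estimates | no estimates | 0.25 | 0.1 | 0.05 | *r* → 0 |
|---|---|---|---|---|---|
| Threshold | 0.1875 | 0.0590 | 0.0201 | 0.0096 | ~ *r*/(2*e*) |

Here and throughout, *e* is the base of natural logarithms. Using the estimates unchanged gives no such guarantee. If many rules have mass 0 and estimate *r*, the computed belief can be wrong by almost 1.

Section 2 defines the problems and the threshold. Sections 3 and 4 give algorithms for synthesis and refinement, and Section 5 proves that their accuracy is optimal unless P = NP. Section 6 treats other measures of error and classification, both for synthesis. Section 7 shows that estimates of any fixed accuracy do not help with Bayesian trees, which separates two formalisms that appear equally intractable in [1]. Section 8 discusses related work, and Section 9 concludes. Two elementary inequalities are proved in the Appendix.

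## 2. FORMALIZING ACCURACY

A *DS-tree* will mean the tree of [1, Figure 1]. It has *n* leaves, each linked to the root by a rule with mass $s_i\in[0,1]$. If the evidence assigns mass $a_i\in[0,1]$ to leaf *i*, Dempster's rule gives the root the belief

$$B_s(a)=1-\prod_{i=1}^n(1-a_is_i)$$

[1, Section 3]. A *case* is a pair $(a,b)$ consisting of an input and a desired output. The vector *s* *satisfies* the case if $B_s(a)=b$. The *error* of *s* on a set of cases is the largest value of $|B_s(a)-b|$. All numbers in an instance are rational.

**PROBLEM NAME** Mass Fitting with radius *r* (MF(*r*)), for a fixed rational $r>0$.

**PROBLEM INSTANCE** A DS-tree, estimates $\hat s\in[0,1]^n$, and a set of cases. It is promised that some $s^*\in[0,1]^n$ with $|s_i^*-\hat s_i|\le r$ for all *i* satisfies every case.

**QUESTION** Find $s\in[0,1]^n$ with $|s_i-\hat s_i|\le r$ for all *i* and with small error.

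Synthesis is the special case in which *r* and all the estimates equal 1/2. In general each mass is confined to an interval of length at most $d=\min(1,2r)$.

The following picture explains the threshold. In a large group of rules, one has mass *d* and the rest have mass 0. An algorithm that cannot tell which is which spreads a total mass *cd* thinly over the group. If a case gives certain evidence to *k* such groups, the computed belief is about $1-e^{-cdk}$, whereas it should be $1-(1-d)^k$. If a case gives faint evidence to very many groups, a belief that should be $1-q$ comes out as about $1-q^c$. Accordingly, for $c\ge1$ define

$$U_d(c)=\max_{k=0,1,2,\dots}\bigl(e^{-cdk}-(1-d)^k\bigr),\qquad V(c)=\max_{0\le q\le1}(q-q^c),$$

with $0^0=1$. For $c>1$ the second maximum is attained at $q=c^{-1/(c-1)}$ and equals $(c-1)c^{-c/(c-1)}$.

Both functions are continuous. The function *V* increases strictly from $V(1)=0$, while $U_d$ is nonincreasing, is positive at 1, and tends to 0. So they agree at a unique point $c_d>1$. The threshold will be

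$$\varepsilon(d)=U_d(c_d)=V(c_d).$$

For synthesis, $U_1(c)=e^{-c}$, which gives $c_1\approx1.674$ and $\varepsilon(1)\approx0.1875$.

Write $w(x)=-\ln(1-x)$ and $D(d)=U_d(1)$.

**LEMMA 1** *For $0<d<1$,*

$$\frac{D(d)}2\le\varepsilon(d)\le\frac{\ln c_d}{e}\le\frac1{2e}\ln\frac{w(d)}d .$$

*In particular, $\varepsilon(d)\sim d/(4e)$ as $d\to0$.*

*Proof* With $c=c_d$, both $e^{-dk}-e^{-cdk}$ and $e^{-cdk}-(1-d)^k$ are at most $\varepsilon(d)$. Adding them gives the first inequality. The second follows from

$$q-q^c=\int_1^cq^t\ln(1/q)\,dt\le\int_1^c\frac{dt}{et}.$$

For $c=\sqrt{w(d)/d}$ we have $(1-d)^k=(e^{-cdk})^c$. Hence $U_d(c)\le V(c)$ and $c_d\le c$, which is the third inequality. The upper bound is asymptotic to $d/(4e)$, and so is the lower bound obtained from $k=\lfloor1/d\rfloor$. ■

The masses defined below may be irrational. They, and the constant $c_d$, can be approximated efficiently. Since $|B_s(a)-B_{s'}(a)|\le\sum_i|s_i-s_i'|$, it suffices to return rational values within $\delta/(2n)$ of them, inside the permitted intervals, where δ is the slack allowed in the theorem. We leave this step implicit.

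## 3. AN ALGORITHM FOR MASS SYNTHESIS

It is convenient to allow *interval cases* $(a,[b^-,b^+])$, which require $b^-\le B_s(a)\le b^+$. The first step of both algorithms finds, for each case separately, a random assignment that nearly satisfies it. The assignments for different cases are required only to have the same mean.

**LEMMA 2** *Suppose that a set of interval cases is satisfied by masses in given intervals $[l_i,l_i+d_i]\subseteq[0,1]$. In time polynomial in the size of the instance and $1/\eta$, one can find $t\in[0,1]^n$ with the following property. For each case there is a random vector $T\in[0,1]^n$ with mean t such that the masses $S_i=l_i+d_iT_i$ always satisfy $b^--\eta\le B_S(a)\le b^++\eta$.*

*Proof* Let $M=\lceil2n/\eta\rceil$ and $\Gamma=\{0,1/M,\dots,1\}$. For each case build a layered graph with nodes $(i,p)$, where $0\le i\le n$ and $p\in\Gamma$. The source is $(0,1)$. For each $\tau\in\Gamma$, an arc labeled τ leads from $(i-1,p)$ to $(i,p')$, where $p'$ is a point of Γ nearest to $p\,(1-a_i(l_i+d_i\tau))$. The sinks are the nodes $(n,p)$ with $b^--n/M\le1-p\le b^++n/M$.

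The labels on a path from the source to $(n,p)$ define masses whose belief is within $n/(2M)$ of $1-p$. For a path ending in a sink, this belief is therefore within η of $[b^-,b^+]$.

Use linear programming to find *t* and a unit flow from the source to the sinks in every graph, such that the mean label in layer *i* is $t_i$ in every graph. This program is feasible. Indeed, rounding the coordinates of an exact solution to Γ changes each belief by at most $n/(2M)$, so the rounded labels lead to a sink in every graph. Each flow is a probability distribution on paths, and *T* is the sequence of labels of a random path. ■

By Jensen's inequality, $\prod_i\mathbb EY_i\ge\exp\mathbb E\ln\prod_iY_i$ for positive random variables. Thus every case has

$$\prod_i\mathbb E(1-a_iS_i)\ge1-b^+-\eta. \tag{1}$$

This is trivial when the right side is not positive.

For $c\ge1$ put $h(t)=1-(1-t)^c$ and $G(z)=\max(e^{-cz},1-z)$.

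**LEMMA 3** *For $a,t\in[0,1]$, we have $(1-at)^c\le1-a\,h(t)\le G(a)^t$.*

*Proof* The first inequality is the convexity of $x^c$, applied to $1-at=(1-a)\cdot1+a(1-t)$.

For the second we may assume $0<a<1$, by continuity. Put $F(t)=-\ln(1-a\,h(t))$ and $g=-\ln G(a)=\min(ca,w(a))$. On $[0,1)$ the function

$$\frac1{F'(t)}=\frac{(1-a)(1-t)^{1-c}+a(1-t)}{ac}$$

is convex, and $F'(0)=ca\ge g$. The set where $F'\ge g$ is therefore an interval containing 0. So $F(t)-gt$ first rises and then falls, and its minimum is at an endpoint. Its values there are 0 and $w(a)-g\ge0$. ■

**THEOREM 1** *Fix a rational $c\ge1$, or $c=c_1$. Given a satisfiable set of interval cases and $\delta>0$, one can find, in time polynomial in the size of the instance and $1/\delta$, masses s such that every case has*

$$\min\bigl(b^-,\,1-e^{-cb^-}\bigr)-\delta\;\le\;B_s(a)\;\le\;1-(1-b^+)^c+\delta .$$

*In particular, masses with error at most $\varepsilon(1)+\delta$ can be found for any satisfiable set of ordinary cases.*

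*Proof* Apply Lemma 2 with all intervals equal to $[0,1]$ and $\eta=\delta/(2c)$. Set $s_i=h(t_i)$. The upper bound follows from (1) and the first inequality of Lemma 3.

For the lower bound we use

$$G(y)G(z)\le G(y+z-yz)\qquad(0\le y,z\le1).$$

This is immediate if both factors are exponential or both are linear. Otherwise, say $G(y)=e^{-cy}>1-y$ and $G(z)=1-z$. Then $c(1-y)\le1$, because $c<w(y)/y\le1/(1-y)$ when $y<1$. Hence $1-z\le e^{-c(1-y)z}$, and the inequality follows.

Now apply Lemma 3, Jensen's inequality, the bound $G(a)^T\le G(aT)$, and the inequality just proved:

$$1-B_s(a)\le\prod_iG(a_i)^{t_i}\le\mathbb E\prod_iG(a_i)^{T_i}\le\mathbb E\prod_iG(a_iT_i)\le\mathbb E\,G(B_T(a)).$$

The last term is at most $G(b^-)+c\eta$, which proves the lower bound.

Apart from δ, an output *b* is overstated by at most $V(c)$. It is understated by at most $e^{-c}$, since $b-1+e^{-cb}$ is convex in *b* with endpoint values 0 and $e^{-c}$. Take $c=c_1$. ■

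## 4. AN ALGORITHM FOR MASS REFINEMENT

Fix $0<d<1$, and write $c=c_d$, $\varepsilon=\varepsilon(d)$, and $y_*=c^{-1/(c-1)}$. The line $y-\varepsilon$ is tangent to $y^c$ at $y_*$. Define

$$\Psi(y)=\begin{cases}\max(0,y-\varepsilon),&0\le y\le y_*,\\ y^c,&y_*\le y\le1.\end{cases}$$

This function is convex, and $y-\varepsilon\le\Psi(y)\le y^c$. It also satisfies

$$\Psi(y)\Psi(z)\ge\Psi(yz). \tag{2}$$

To see this, we may assume $yz>\varepsilon$. The function $y\Psi'(y)/\Psi(y)$ is nonincreasing on $(\varepsilon,1]$, so $\Psi(yz)/\Psi(y)$ does not decrease as *y* increases to 1.

The next lemma is proved in the Appendix.

**LEMMA 4** *For $0\le x\le1$ and $\rho>0$:*

(a) $\Psi(dx)\le d\,(\varepsilon/d^2)^{1-x}$.

(b) $\Psi(dx)\rho^x-dx\rho\le\varepsilon(1-dx)$.

**THEOREM 2** *Let $d=\min(1,2r)$. Problem MF(r) can be solved with error at most $\varepsilon(d)+\delta$, in time polynomial in the size of the instance and $1/\delta$.*

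*Proof* Let $[l_i,l_i+d_i]$ be the interval permitted for $s_i$. Apply Lemma 2 with $\eta=\delta/2$.

Assume first that $d<1$. The point $(l_i,d_i)$ lies in the quadrilateral with vertices $(0,0)$, $(1,0)$, $(0,d)$, and $(1-d,d)$. Write it as a convex combination of these vertices, with weights $p_{iv}$. To each vertex *v* we attach two functions.

| Type *v* | Interval | $Y_v(t)$ | $y_v(t)$ |
|---|---|---|---|
| zero | $[0,0]$ | $1$ | $1$ |
| one | $[1,1]$ | $0$ | $0$ |
| low | $[0,d]$ | $1-dt$ | $1-d\,h(t)$ |
| high | $[1-d,1]$ | $d(1-t)$ | $\Psi(d(1-t))$ |

The random masses of Lemma 2 satisfy $1-S_i=\sum_vp_{iv}Y_v(T_i)$. The algorithm returns the masses defined by

$$1-s_i=\sum_vp_{iv}\,y_v(t_i).$$

Each $1-y_v(t)$ lies in the interval of type *v*, so $s_i$ lies in its permitted interval.

Fix a case $(a,b)$. Multiply each $p_{iv}$ by $a_i$, and add $1-a_i$ to the weight of type zero. The new weights $p'_{iv}$ sum to 1 for each *i*, and

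$$1-a_iS_i=\sum_vp'_{iv}Y_v(T_i),\qquad1-a_is_i=\sum_vp'_{iv}\,y_v(t_i). \tag{3}$$

*Overstatement.* Every type has $y_v(t)\ge\Psi(Y_v(t))$; for the low type this follows from Lemma 3. Since Ψ is convex and each $Y_v$ is affine, (3) gives $1-a_is_i\ge\Psi(\mathbb E(1-a_iS_i))$. By (2) and (1),

$$1-B_s(a)\ge\Psi\Bigl(\prod_i\mathbb E(1-a_iS_i)\Bigr)\ge1-b-\eta-\varepsilon .$$

*Understatement.* It suffices to prove

$$\prod_i(1-a_is_i)-\mathbb E\prod_i(1-a_iS_i)\le\varepsilon,$$

since the expectation is at most $1-b+\eta$. By (3), the left side is a weighted average, over all choices of types $v_1,\dots,v_n$, of

$$\Delta=\prod_iy_{v_i}(t_i)-\mathbb E\prod_iY_{v_i}(T_i).$$

We show that every such Δ is at most ε. If type one occurs, then $\Delta=0$, so assume that it does not.

Given *T*, choose independent $X_i\in\{0,1\}$ with means $T_i$. Replacing *T* by *X* changes neither the means nor the expected product. Let *K* and *J* be the sums of the $X_i$ over the low and the high indices, respectively, and let *j* be the number of high indices. The random product is $d^j(1-d)^K$ if $J=0$, and 0 otherwise.

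Because $U_d(c)>0$, we have $e^{-cd}>1-d$, so $G(d)=e^{-cd}$. By Lemma 3, the low factors $y_{v_i}(t_i)$ have product at most $e^{-cd\,\mathbb EK}$. Also, by the definition of ε, we always have

$$e^{-cdK}-(1-d)^K\le\varepsilon. \tag{4}$$

There are three possibilities.

1. $j=0$. Jensen's inequality and (4) give $\Delta\le\varepsilon$.

2. $j=1$. Put $x=\Pr(J=0)$, so that the high factor is $\Psi(dx)$. If $x=0$, then $\Delta=0$. Otherwise let $\rho=\exp(-cd\,\mathbb E[K\mid J=0])$. Since $K\ge0$, we have $e^{-cd\,\mathbb EK}\le\rho^x$. Jensen's inequality and (4) give $\mathbb E[(1-d)^K\mid J=0]\ge\rho-\varepsilon$. Hence $\Delta\le\Psi(dx)\rho^x-dx(\rho-\varepsilon)\le\varepsilon$, by Lemma 4(b).

3. $j\ge2$. Put $\zeta=\min(1,\varepsilon/d^2)$. By Lemma 4(a) and $\Psi(y)\le y$, each high factor is at most $d\zeta^{t_i}$. Jensen's inequality gives
$$\Delta\le d^j\,\mathbb E\bigl[\zeta^Je^{-cdK}-(1-d)^K\mathbf 1_{\{J=0\}}\bigr].$$
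The bracket is at most ε when $J=0$, and at most ζ when $J\ge1$. Since $d^j\zeta\le\varepsilon$, we get $\Delta\le\varepsilon$.

If $d=1$, the quadrilateral is a triangle and the high type is not needed. Define Ψ in the same way. The argument then applies with $j=0$ and does not use Lemma 4. ■

## 5. GREATER ACCURACY IS NP-HARD

The reduction in [1] starts from one-in-three satisfiability. We need a version with a large gap. It is of a standard kind (see Section 8), and we derive it from Label Cover.

An instance of *Label Cover* is a bipartite graph without isolated vertices, together with a map $\pi_{uv}:[R]\to[R]$ for each edge from a left vertex *u* to a right vertex *v*. A labeling σ of the vertices satisfies the edge if $\pi_{uv}(\sigma(v))=\sigma(u)$. The PCP theorem [2] and parallel repetition [3] give the following result. For every $\eta>0$ there is an *R* for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where every labeling satisfies less than a fraction η of them.

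**LEMMA 5** *For every integer $K\ge1$, it is NP-hard to distinguish the following two kinds of families of finite sets.*

*Yes: some set meets every member in exactly one element.*

*No: every set that meets all members meets some member in more than K elements.*

*Proof* Take Label Cover with $\eta=1/K$. The elements are the pairs $(v,\ell)$ of a right vertex and a label. For each left vertex *u* and each map ν from $[R]$ to the neighbors of *u*, include the member

$$C_{u,\nu}=\{(v,\ell):v\text{ is adjacent to }u,\ \nu(\pi_{uv}(\ell))=v\}.$$

There are polynomially many members, since *R* is constant.

If σ satisfies all edges, the set of pairs $(v,\sigma(v))$ meets $C_{u,\nu}$ exactly once, at $v=\nu(\sigma(u))$.

Conversely, suppose that *X* meets every member at least once and at most *K* times. Constant maps ν give the members $\{v\}\times[R]$, so we can choose labels with $(v,\sigma(v))\in X$. At any *u*, the labels $\pi_{uv}(\sigma(v))$ take at most *K* distinct values. Otherwise, a map ν sending each value to a neighbor that produces it would give $|X\cap C_{u,\nu}|>K$. Giving each *u* its most frequent value satisfies at least a fraction $1/K$ of the edges. ■

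The next theorem supplies all our lower bounds for DS-trees.

**THEOREM 3** *Fix rationals $d,\beta\in(0,1]$, an integer $k\ge1$, and reals $\alpha\in(0,1)$, $c>0$, and $\delta>0$. There is a rational $\alpha'\in[\alpha-\delta,\alpha]$ for which the following holds. Consider instances made up of* diffuse *cases with output $\alpha'$ and* sharp *cases with output $1-(1-\beta d)^k$. It is NP-hard to distinguish these two situations.*

*Yes: some $s\in\{0,d\}^n$ satisfies all cases.*

*No: for every $s\in[0,1]^n$, either some diffuse case has $B_s(a)\ge1-(1-\alpha)^c-\delta$, or some sharp case has $B_s(a)\le1-e^{-c\beta dk}+\delta$.*

*Proof* Choose an integer $p\ge k$ and a rational $g\in(0,1)$ such that

$$\alpha':=1-(1-gd)^p\in[\alpha-\delta,\alpha],\qquad e^{-cgd(p-k)}\le(1-\alpha)^c+\delta .$$

It suffices to take $gdp$ slightly below $w(\alpha)$ and *p* large. Choose $\tau\in(0,1)$ with $e^{-c\beta dk/(1-\tau)}\ge e^{-c\beta dk}-\delta$, and an integer $K\ge cdp/\tau$.

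Take *p* disjoint copies of a family from Lemma 5, with one leaf for each element. For every choice of one member from each copy, form a diffuse case with input *g* on their union. For every choice of one member from each of *k* distinct copies, form a sharp case with input β on their union. All other inputs are 0. The construction takes polynomial time, because *p* is constant.

For a yes-family, take in each copy a set that meets every member once. Give its elements mass *d* and all others mass 0. Every case is satisfied.

For a no-family, let *s* be arbitrary, and apply the no-condition to the set of elements with mass at least τ. In each copy, either some member has total mass greater than $K\tau\ge cdp$, or some member is *light*, meaning that all its masses are below τ.

Suppose that *k* of the copies contain a light member of total mass less than *cd*. Since $1-z\ge e^{-z/(1-\tau)}$ for $0\le z\le\tau$, the sharp case formed from these members has

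$$B_s(a)\le1-e^{-c\beta dk/(1-\tau)}\le1-e^{-c\beta dk}+\delta .$$

Otherwise, more than $p-k$ copies contain a member of total mass at least *cd*. A diffuse case that includes these members has

$$B_s(a)\ge1-e^{-cgd(p-k)}\ge1-(1-\alpha)^c-\delta.\qquad■$$

**THEOREM 4** *Let $d=\min(1,2r)$. For every fixed δ with $0<\delta\le\varepsilon(d)$, it is NP-hard to solve MF(r) with error at most $\varepsilon(d)-\delta$. This holds even if all estimates equal $d/2$ and the masses returned may lie anywhere in $[0,1]$.*

*Proof* Apply Theorem 3 with $\delta/2$ in place of δ, and with $\beta=1$, $c=c_d$, and $1-\alpha=c^{-1/(c-1)}$. Let *k* attain the maximum in $U_d(c)$.

A yes-instance meets the promise, because $d/2\le r$. In a no-instance, every *s* overstates a diffuse case by at least $V(c)-\delta/2$ or understates a sharp case by at least $U_d(c)-\delta/2$. Both quantities equal $\varepsilon(d)-\delta/2$. Evaluating the masses returned by an algorithm would therefore distinguish the two situations. ■

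Theorems 2 and 4 establish the threshold for every radius. Taking $r=1/2$ gives the threshold for synthesis.

## 6. OTHER TOLERANCES AND CLASSIFIERS

Overstating a belief may matter more than understating it, and the acceptable error may depend on the output. Let $f^-,f^+:[0,1]\to[0,1]$ be continuous, with $f^-(b)\le b\le f^+(b)$. Call this pair *attainable* if for every $\delta>0$ some polynomial-time algorithm, given any satisfiable set of cases, finds masses with

$$f^-(b)-\delta\le B_s(a)\le f^+(b)+\delta$$

in every case.

**THEOREM 5** *Assume P ≠ NP. The pair $(f^-,f^+)$ is attainable if and only if either $f^+$ is identically 1, or there is a $c\ge1$ such that, for all b,*

$$f^-(b)\le1-e^{-cb}\qquad\text{and}\qquad f^+(b)\ge1-(1-b)^c .$$

*Proof* We begin with the "if" part. If $f^+$ is identically 1, set every mass to 1. Otherwise apply Theorem 1 with a rational exponent sufficiently close to *c*.

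For the "only if" part, suppose that $f^+$ is not identically 1. Then

$$c_0=\inf_{0<b<1}\frac{w(f^+(b))}{w(b)}$$

is finite and at least 1, and the second inequality holds with $c=c_0$. Suppose that the first fails for $c_0$. By continuity, $f^-(\beta)>1-e^{-c\beta}$ for some rational $\beta\in(0,1]$ and some $c>c_0$. By the definition of $c_0$, some $\alpha\in(0,1)$ has $f^+(\alpha)<1-(1-\alpha)^c$.

Apply Theorem 3 with $d=k=1$ and a sufficiently small δ. Since $f^+$ is continuous at α, every assignment for a no-instance violates one of the two tolerances by a fixed positive amount. So the pair is not attainable. ■

Thus the algorithms of Theorem 1 are optimal for all such tolerances at once. For example, if beliefs must not be overstated, then $c=1$, and the best guarantee for an output *b* is $1-e^{-b}$.

Valtorta and Loveland also consider cases whose output is only a class [1, Section 8]. Say that a DS-tree assigns class 2 if its belief exceeds 1/2, and class 1 otherwise.

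**PROBLEM NAME** Mass Synthesis with Margin γ (MSM(γ)), for a fixed rational $\gamma\in(0,1/2)$.

**PROBLEM INSTANCE** A DS-tree and a set of inputs labeled with classes. It is promised that some masses give belief at least $1/2+\gamma$ to every input of class 2 and at most $1/2-\gamma$ to every input of class 1.

**QUESTION** Find masses that classify every input correctly.

Let $\Omega\approx0.5671$ be the solution of $\Omega=e^{-\Omega}$.

**THEOREM 6** *MSM(γ) is solvable in polynomial time if $\gamma>\Omega-1/2$, and is NP-hard if $\gamma<\Omega-1/2$.*

*Proof* Put $\beta=1/2+\gamma$, and define $c^*>1$ by $\beta^{c^*}=1/2$.

If $\beta>\Omega$, then $e^{-\beta}<\beta$. A rational $c\ge1$ slightly below $c^*$ therefore satisfies $e^{-c\beta}<1/2<\beta^c$. Apply Theorem 1 to the intervals $[\beta,1]$ and $[0,1-\beta]$, with δ small.

If $\beta<\Omega$, a value of *c* slightly above $c^*$ satisfies $\beta^c<1/2<e^{-c\beta}$. Apply Theorem 3 with $d=k=1$, $\alpha=1-\beta$, and δ small. Put the diffuse cases in class 1 and the sharp cases in class 2. Yes-instances meet the promise, and in a no-instance every assignment misclassifies some input. ■

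## 7. LIKELIHOOD REFINEMENT HAS NO NONTRIVIAL ERROR BOUND

A *Ba-tree* is the Bayesian tree of [1, Sections 5 and 6], with a binary root and binary leaves. A case specifies the outcomes of some of the leaves and the desired posterior probability of the root. The posterior odds are the prior odds times the likelihood ratios of the specified outcomes.

We take likelihood ratios to be finite. If one outcome of a leaf has ratio greater than 1, the other has ratio less than 1. Conversely, any two positive numbers on opposite sides of 1 are the ratios of suitable conditional probabilities.

**PROBLEM NAME** Likelihood Fitting with radius *r* (LF(*r*)).

**PROBLEM INSTANCE** A Ba-tree with prior odds, estimates of its likelihood ratios, and a set of cases. It is promised that some ratios within *r* of the estimates satisfy every case.

**QUESTION** Find likelihood ratios with small error in the posterior probabilities.

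**THEOREM 7** *For every fixed $r>0$ and $\delta\in(0,1)$, it is NP-hard to solve LF(r) with error at most $1-\delta$. This holds even if the ratios returned need not be near the estimates.*

*Proof* Given a 3SAT formula, create a leaf for each variable, whose two outcomes are the two literals of that variable. For each occurrence of a literal ℓ, create another leaf with outcomes $z$ and $\bar z$. The *patterns* are the sets $\{\ell,\bar z\}$, one for each occurrence, and the sets $\{z_1,z_2,z_3\}$, one for the three occurrences in each clause.

Suppose that the ratios in every pattern have product greater than 1. Then each clause has an occurrence for which *z* has ratio greater than 1. The ratio of $\bar z$ is less than 1, so that of ℓ is greater than 1. Complementary literals cannot both have ratio greater than 1, so the formula is satisfiable.

Conversely, suppose that the formula has a model. Choose a rational $\kappa>1$ with $\kappa^7\le1+r$, and use powers of κ with the following exponents as ratios.

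1. True literals receive 4, and false literals receive −4.
2. An outcome $\bar z$ receives −1 if its literal is true, and 7 otherwise.
3. The outcomes $z_1,z_2,z_3$ of a clause receive $(1,1,1)$, $(2,2,-1)$, or $(5,-1,-1)$, arranged so that exactly the true occurrences have positive exponents.

The two exponents of each leaf have opposite signs, every ratio is within *r* of 1, and every pattern has product $\kappa^3$.

Now attach *p* disjoint copies of these leaves to one root. Set all estimates to 1 and the prior odds to $\kappa^{-p}$. For each choice of one pattern from every copy, form a case with posterior odds $\kappa^{2p}$.

A satisfiable formula gives an instance that meets the promise. If the formula is unsatisfiable, then under any ratios each copy has a pattern with product at most 1. The case formed from these patterns receives belief at most $\kappa^{-p}$, whereas its output is at least $1-\kappa^{-2p}$. For a sufficiently large constant *p*, the error exceeds $1-\delta$. ■

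If the prior odds are required to be 1, the same construction, with output odds $\kappa^{3p}$, shows that every fixed error below 1/2 is NP-hard. Error 1/2 is then achieved by setting all ratios to 1, that is, by ignoring the evidence.

## 8. RELATED WORK

The trees, the cases, and the exact problems come from Valtorta and Loveland [1]. They also study approximation of the parameters and agreement with a percentage of the cases. Valtorta [4] treats the corresponding problems for rule bases. Closest to our question in aim is the work of Greiner, Grove, and Schuurmans [5]. For Bayesian networks of given structure, they show that error on labeled queries cannot be minimized to within a sufficiently small additive constant unless P = NP. We know of no earlier matching upper and lower bounds for the problems considered here.

The function $B_s$ is a noisy-OR gate [6] with graded inputs. Halpern and Sontag [7] and Arora et al. [8] learn noisy-OR networks with hidden causes from random samples, under assumptions on the network. Our cases are arbitrary, subject only to the existence of a fit.

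Several of our tools are borrowed. Lemma 2 is a compact form of the basic linear programming relaxation for constraint satisfaction; see Barto et al. [9] for its use with promises. Applying a nonlinear function to a fractional solution is familiar from Goemans and Williamson [10]. The factor $1-1/e$ implied by Theorem 1 at $c=1$ is the usual constant for coverage [11] and for the correlation gap [12]. Barman, Fawzi, and Fermé [13] obtain tight Poisson-type constants for maximizing a concave coverage objective. Our problem differs in that many coverage-like functions must all be held close to their targets from both sides.

Lemma 5 follows the set cover reductions of Lund and Yannakakis [14] and Feige [11]. Closely related hardness results concern minimum membership set cover [15] and unique coverage [16], and we claim no novelty for that lemma. The proof of Theorem 7 uses the dependence between complementary likelihood ratios that was exploited in [1]. What it adds is that exact outputs, close estimates, and an error near 1 can all be had in one instance.

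## 9. CONCLUSION

For exact fitting, the results of [1] put synthesis and refinement, and the two kinds of tree, on the same footing. Error in belief distinguishes them. A one-level Dempster–Shafer tree that can reproduce its cases can be efficiently made to do so within 0.19. Estimates accurate to 0.05 reduce this to less than 0.01, however many rules there are. The thresholds behind these figures cannot be improved unless P = NP. For the Bayesian trees, estimates of any fixed accuracy give no worst-case benefit.

Our algorithms use the product form of a one-level tree. We have not determined the thresholds for deeper trees, or for sets of cases of which a fraction may be arbitrarily wrong.

## APPENDIX: PROOF OF LEMMA 4

We first record three facts about $D(d)=\max_k(e^{-dk}-(1-d)^k)$.

First, *D* is nondecreasing. The function $\prod_{i\le k}e^{-z_i}-\prod_{i\le k}(1-z_i)$ is convex in each $z_i$. Its maximum on $[0,d]^k$ is therefore attained at a vertex, and is at most $D(d)$.

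Second, $D(d)/d^2$ is nonincreasing, because

$$e^{-dk}-(1-d)^k=d^2\int_0^1(1-u)e^{-du}\,\mathrm du\;\sum_{i=0}^{k-1}e^{-di}(1-d)^{k-1-i}.$$

Third, this identity with $k=1$, together with Jensen's inequality, gives $D(d)\ge\frac12d^2e^{-d/3}$.

**Part (a).** Put $t=1-x$, $\lambda=\ln(1/d)$, and $L=\ln(d^2/\varepsilon)$. We must show that $\Psi(dx)\le de^{-Lt}$. We have

$$\Psi(dx)\le(dx)^c\le d\exp\bigl(-(c-1)\lambda-ct-ct^2/2\bigr).$$

By the inequality of arithmetic and geometric means, it suffices to prove

$$L\le Z:=c+\sqrt{2c(c-1)\lambda}.$$

For *d* in an interval $[d_0,d_1]$, Lemma 1 and the first two facts give $c\ge\exp(eD(d_0)/2)$ and $L\le\ln(2d_1^2/D(d_1))$. The following table therefore settles $d\le0.8$. Each bound on $D(d_1)$ comes from the stated *k*.

| Range of *d* | *k* | $D(d_1)\ge$ | $c\ge$ | $\lambda\ge$ | $L\le$ | $Z\ge$ |
|---|---|---|---|---|---|---|
| (0, 0.25] | 4 | 0.0514 | 1 | 0 | 0.89 | 1 |
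| [0.25, 0.45] | 2 | 0.1040 | 1.07 | 0.79 | 1.36 | 1.41 |
| [0.45, 0.55] | 2 | 0.1303 | 1.15 | 0.59 | 1.54 | 1.60 |
| [0.55, 0.65] | 1 | 0.1720 | 1.19 | 0.43 | 1.60 | 1.63 |
| [0.65, 0.8] | 1 | 0.2493 | 1.263 | 0.22 | 1.64 | 1.645 |

For $d\ge0.8$ we have $c\ge1.4$ and $\varepsilon\ge d^2D(1)/2=d^2/(2e)$. The term $k=1$ of $U_d(c)$ gives $e^{-cd}\le\varepsilon+1-d$. Hence $e^{L-cd}\le d^2+2e(1-d)$. Using $\ln y\le y-1$ and $\lambda\ge1-d$, we obtain

$$L-c\le(1-d)(2e-1-d-c)\le2.24(1-d)\le\sqrt{1.12(1-d)}\le Z-c .$$

**Part (b).** If $x\ge1/(1+d)$, part (a) and the weighted inequality of means give

$$\Psi(dx)\rho^x\le(d\rho)^x(\varepsilon/d)^{1-x}\le dx\rho+(1-x)\varepsilon/d\le dx\rho+\varepsilon(1-dx).$$

So assume $x<1/(1+d)$. Let $N(d)$ and $\theta(d)$ be the piecewise linear functions with the values below. The last three columns are used in Step 3.

| *d* | *N* | θ | $x_0$ | $H(x_0)\le$ | $\lvert H'(x_0)\rvert\le$ |
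|---|---|---|---|---|---|
| 0 | 11.4 | 1 | 0.436 | −0.009 | 0.003 |
| 0.55 | 9.1 | 0.96 | 0.510 | −0.022 | 0.001 |
| 1 | 6 | 0.78 | 0.665 | −0.075 | 0.007 |

*Step 1:* $d/\varepsilon\le N(d)$.

By Lemma 1 and the third fact, $d/\varepsilon\le2d/D(d)\le4e^{d/3}/d$. The last function is convex, and its values at 0.55 and 1 are below 8.74 and 5.59. This settles $d\ge0.55$.

For $d\le0.55$, put $\omega=w(d)$, $\mu=(\omega+d)/2$, and $\phi=e^{-\mu/2}/(1-\mu/2)$. Choose an integer *k* with $|k\mu-1|\le\mu/2$. On this range, $k\mu e^{-k\mu}$ is smallest at $k\mu=1-\mu/2$, where it equals $1/(e\phi)$. Thus

$$D(d)\ge2e^{-k\mu}\sinh\frac{k(\omega-d)}2\ge k(\omega-d)e^{-k\mu}\ge\frac{\omega-d}{e\mu\phi}.$$

Comparing power series gives $\omega-d\ge d^2/(2-4d/3)$, and so $2d\mu/(\omega-d)\le4-5d/3$. The function φ is convex in *d*, equals 1 at 0, and is below 1.077 at 0.55. Therefore

$$d/\varepsilon\le e\,(4-5d/3)(1+0.14d).$$

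At 0.55 the right side is below 9.03. Its slope on $[0,0.55]$ exceeds −3.71, while the slope of *N* is below −4.18. So it lies below *N* on the whole interval.

*Step 2:* $\Psi(dx)\le\max(0,dx-\theta\varepsilon)$.

Put $y=dx$. If $y\le y_*$, the claim holds because $\theta\le1$. Otherwise use the concavity of $y-y^c$, together with $y_*\ge1/e$ and $1-y>1/(1+d)$:

$$y-y^c\ge\varepsilon\,\frac{1-y}{1-y_*}\ge\frac{1.58\,\varepsilon}{1+d}\ge\frac{1.58\,(3-d)}4\,\varepsilon\ge\theta\varepsilon .$$

The last inequality need only be checked at the three rows of the table.

*Step 3.* By Steps 1 and 2, part (b) follows from

$$Nx(\rho^x-\rho)\le\theta\rho^x+1-dx\qquad(0\le x<1,\ \rho>0). \tag{5}$$

This inequality is linear in $(d,N,\theta)$, so it suffices to prove it for the three rows of the table.

Put $\xi=\theta/N$. Then (5) reads $(x-\xi)\rho^x-x\rho\le(1-dx)/N$, which is clear for $x\le\xi$. For $x>\xi$, the maximum of the left side over ρ is $(1-x)(x-\xi)^{1/(1-x)}$. It remains to show that

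$$H(x):=\ln N+\ln\frac{1-x}{1-dx}+\frac{\ln(x-\xi)}{1-x}\le0\qquad(\xi<x<1).$$

The middle term is concave, since $d/(1-dx)\le1/(1-x)$. With $t=1-x$, the last term equals

$$\frac{\ln(1-\xi)}t-\sum_{i\ge1}\frac{t^{i-1}}{i(1-\xi)^i},$$

which is also concave. Hence $H(x)\le H(x_0)+|H'(x_0)|$ on $(\xi,1)$. The table shows that this bound is negative in each row. ■
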